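\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Misalignment Law for the Optimality Gap of Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fluctuating channel gains affect the last iterate of over-the-air federated learning (AirFL) on smooth, strongly convex losses.
The optimality gap of Ni, Liu, Eldar, Yang and Tian multiplies the receiver noise by the condition number $\kappa$ of the loss.
No analysis that uses only the variance of this noise can reduce the factor below order $\ln\kappa$.
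By tracking the entropy of the model, we derive a gap for arbitrary gain sequences that exploits the Gaussian law of the noise.
For gains that deviate from their target by at most $\epsilon$, we show that the worst-case factor is $\Theta(1+\epsilon^2\ln(1+\kappa_c))$, where $\kappa_c\le\kappa$ decreases explicitly with the coherence time.
The upper and lower bounds match up to universal constants for small learning rates and every model dimension $Q\ge\ln^2(1+\kappa_c)$.
The lower bound is a convex ratchet: a fixed loss, with exact gradients, whose value is pumped upward by switching between two gains.
Thus the receiver-noise floor is independent of the condition number precisely when $\epsilon^2\ln(1+\kappa_c)$ stays bounded.
\end{abstract}

\begin{IEEEkeywords}
Over-the-air federated learning, optimality gap, last iterate, gain misalignment, entropy, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
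Wireless edge networks are increasingly used to train models on data that remain with their owners.
In over-the-air federated learning (AirFL), all users transmit their gradients at once and the channel adds them.
The base station (BS) then receives a weighted sum corrupted by Gaussian noise.
The weights depend on fading, on power control and, where present, on a reconfigurable intelligent surface (RIS).
These resources are commonly allocated by minimizing an upper bound on the final expected loss, called the optimality gap \cite{Cao20,Cao21,Ni}; see \cite{Sery,Zhu} for related analyses.
In particular, Ni \emph{et al.} \cite[Theorem~1]{Ni} give such a bound for a network assisted by a simultaneously transmitting and reflecting RIS (STAR-RIS).
Its error floor is proportional to the condition number $\kappa$ of the loss.

Sharper tools have since been developed for the last iterate of stochastic gradient descent.
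Liu and Zhou \cite{LZ}, building on the moving reference point of Zamani and Glineur \cite{ZG}, obtain bounds in which the noise variance is multiplied only by a logarithm.
Grimmer and Shen \cite{GS} determine the exact worst case for smooth convex losses and noise of bounded variance.
Condat and Richt\'arik \cite{CR} extend it to composite losses with a Moreau-envelope potential, and Bai and Zhou \cite{BZ} remove the dimension restriction from the lower bound.
These results show that the logarithm is unavoidable if nothing but the variance is known.

Receiver noise, however, is isotropic and Gaussian, so AirFL is also a Langevin algorithm.
Liu and Simeone \cite{LS} use this fact for Bayesian sampling.
Durmus, Majewski and Miasojedow \cite{DMM} analyze Langevin algorithms as convex optimization over probability laws, and Altschuler and Chewi \cite{AC} give last-iterate bounds in relative entropy.
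In those two analyses the ratio of injected noise variance to step size, the \emph{temperature}, is fixed.
In AirFL it changes whenever the channel gains do.

\subsection{Motivations and Challenges}
We ask how much these changes cost. Two difficulties arise.
\begin{itemize}
\item \textbf{No equilibrium:}
Under an arbitrary gain sequence the model has no stationary law.
An upper bound must extract the benefit of Gaussian noise while the temperature oscillates any number of times.
\item \textbf{No control over the noise:}
The hard instances of \cite{GS,CR} direct the noise of each round into its own coordinate.
Receiver noise has the same law in every round and every direction, so a lower bound must use only the loss and the scalar gains.
\end{itemize}

\subsection{Contributions and Organization}
Let $N_g$ and $N_r$ be the gradient-noise and receiver-noise levels defined in (\ref{levels}).
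Our main result, Corollary~\ref{cor:law}, is that the worst-case error floor has order
\begin{equation}\label{law}
N_g\ln(1+\kappa)+N_r\bigl[1+\epsilon^2\ln(1+\kappa_c)\bigr]
\end{equation}
under the two conditions in (\ref{regime}).
By comparison, the floor in \cite{Ni} has order $(N_g+N_r)\kappa$, and a bound based on variances is at best of order $(N_g+N_r)\ln(1+\kappa)$.
The new part of (\ref{law}) is the coefficient of $N_r$.
\begin{itemize}
\item \textbf{Optimality gap:}
Theorem~\ref{thm:upper} bounds the last iterate for every horizon, every dimension, and every gain sequence with effective steps in $[0,1/L]$.
Apart from a discretization term, only the squared deviation of the gain from a freely chosen constant enters the logarithmic sum for the receiver noise.
\item \textbf{Matching lower bound:}
Theorem~\ref{thm:lower} shows that the term $\epsilon^2\ln(1+\kappa_c)$ does occur, even with exact gradients and in dimension polylogarithmic in $\kappa_c$.
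\item \textbf{Design criterion:}
The two theorems identify the order of the largest misalignment that keeps the receiver-noise floor at $O(N_r)$ for every loss.
\end{itemize}

Section~\ref{sec:model} gives the system model.
Section~\ref{sec:upper} presents the upper bounds and Section~\ref{sec:lower} their tightness.
Section~\ref{sec:end} concludes, and the proofs are in the appendices.
Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{l|l}
\toprule
$K$, $Q$, $T$ & Number of users, model dimension, number of rounds\\
$\lambda$, $\gamma_t$ & Learning rate and effective step\\
$a_k^{(t)}$, $\epsilon$, $T_c$ & Effective gain, misalignment tolerance, coherence time\\
$v_t$, $s$ & Total gradient-noise variance and per-coordinate receiver-noise variance of an update\\
$\kappa$, $\kappa_c$ & $L/\mu$ and $\kappa/(1+\lambda LT_c)$\\
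$H$, $W$, $\|\cdot\|$ & Differential entropy, quadratic Wasserstein distance, Euclidean norm\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
\subsection{Channel Model and Training Process}
We use the learning model of \cite[Section~III]{Ni}, in which the signals of all other users have already been decoded and removed.
The effective gain $a_k^{(t)}=\bar h_k^{(t)}p_k^{(t)}$ of user $k$ in round $t$ is the product of its combined channel and its power scalar.
As in that analysis, the gains are given real numbers.
User $k$ sends a gradient estimate $g_k^{(t)}\in\R^Q$, and the BS updates the model by
\begin{equation}\label{update}
w^{(t+1)}=w^{(t)}-\frac{\lambda}{K}\Bigl(\sum_{k=1}^K a_k^{(t)}g_k^{(t)}+z^{(t)}\Bigr).
\end{equation}
The noise $z^{(t)}\sim\mathcal N(0,\sigma^2I_Q)$, with $\sigma>0$, is independent of the past and of the current estimates.
The initial model $w^{(1)}$ is deterministic.

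\subsection{Misalignment and Coherence Time}
A gain sequence is \emph{$(\epsilon,T_c)$-admissible} if it is constant on each consecutive block of $T_c\ge1$ rounds and
\begin{equation}\label{mis}
\frac1K\sum_{k=1}^K\bigl(a_k^{(t)}-1\bigr)^2\le\epsilon^2\quad\text{for all }t.
\end{equation}
This is the constraint $\mathrm{MSE}^{(t)}\le\varepsilon_0$ of \cite{Ni}, with $\epsilon^2=(K^2\varepsilon_0-\sigma^2)/K$.
For $T_c=1$ the gains may change in every round.

\section{Convergence Analysis}\label{sec:upper}
\subsection{Basic Assumptions}
We keep the three assumptions of \cite{Ni}.
\begin{assumption}[Smoothness]\label{as1}
The global loss $F$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Strong convexity]\label{as2}
The loss $F$ is $\mu$-strongly convex, where $0<\mu<L$.
\end{assumption}
\begin{assumption}[Variance bound]\label{as3}
Given the past, the estimates $g_1^{(t)},\dots,g_K^{(t)}$ are independent with mean $\nabla F(w^{(t)})$, and coordinate $i$ of each has variance at most $\delta_i^2$.
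\end{assumption}

Let $w^*$ be the minimizer, $F^*=F(w^*)$, and $\Delta\ge F(w^{(1)})-F^*$. Put
\begin{equation}\label{params}
\gamma_t=\frac{\lambda}{K}\sum_k a_k^{(t)},\qquad
v_t=\frac{\lambda^2\|\delta\|^2}{K^2}\sum_k\bigl(a_k^{(t)}\bigr)^2,\qquad
s=\frac{\lambda^2\sigma^2}{K^2}.
\end{equation}
Then (\ref{update}) reads
\begin{equation}\label{rec}
w^{(t+1)}=w^{(t)}-\gamma_t\nabla F(w^{(t)})+\xi^{(t)}+\sqrt s\,n^{(t)}.
\end{equation}
Given the past, $\xi^{(t)}$ has mean zero and second moment at most $v_t$, and $n^{(t)}$ is an independent standard Gaussian vector.
The temperature of round $t$ is $s/(2\gamma_t)$.
We also define
\begin{equation}\label{levels}
N_g=\frac{\lambda\|\delta\|^2}{K},\qquad
N_r=\frac{Qs}{2\lambda}=\frac{\lambda Q\sigma^2}{2K^2},\qquad
\kappa=\frac L\mu,\qquad
\kappa_c=\frac{\kappa}{1+\lambda LT_c}.
\end{equation}

\subsection{Optimality Gap}
Fix a reference temperature $\theta>0$, and let $\pi$ be the law with density $e^{-F/\theta}/Z$.
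Let $\mathcal P$ be the set of laws on $\R^Q$ with finite second moment and finite differential entropy.
The free energy of $\nu\in\mathcal P$ is
\[
\G(\nu)=\int F\,d\nu-\theta H(\nu)+\theta\ln Z=\theta\,\mathrm{KL}(\nu\,\|\,\pi)\ge0.
\]
Write $\rho_t$ for the law of $w^{(t)}$.
The first lemma extends the one-step inequality of \cite{DMM} to a round whose temperature differs from $\theta$.

\begin{lemma}[One-round convergence]\label{lem:one}
Let Assumptions~\ref{as1}--\ref{as3} hold and $0\le\gamma_t\le1/L$. For every $\nu\in\mathcal P$,
\begin{equation}\label{one}
W^2(\rho_{t+1},\nu)+2\gamma_t\bigl[\G(\rho_{t+1})-\G(\nu)\bigr]\le(1-\mu\gamma_t)W^2(\rho_t,\nu)+e_t,
\end{equation}
where
\begin{equation}\label{et}
e_t=\underbrace{(1+L\gamma_t)v_t}_{\text{gradient noise}}
+\underbrace{Qs\,(1-2\theta\gamma_t/s)^2}_{\text{temperature mismatch}}
+\underbrace{QsL\gamma_t}_{\text{discretization}}.
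\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

A variance argument would charge the whole receiver-noise variance $Qs$ to $e_t$.
In (\ref{one}), the entropy absorbs all of it except the mismatch and discretization terms.
To accumulate these terms, define
\begin{equation}\label{ell}
\ell_{T+1}=\frac1L,\qquad
\ell_t=\frac{\ell_{t+1}+\gamma_t}{1-\mu\gamma_t},\qquad
\Pi_T=\min_{1\le m\le T+1}\frac{\prod_{t<m}(1-\mu\gamma_t)^2}{\mu\ell_m}.
\end{equation}

\begin{theorem}[Optimality gap]\label{thm:upper}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let the gains be arbitrary subject to $0\le\gamma_t\le1/L$.
For every $T\ge1$ and every $\theta>0$,
\begin{equation}\label{gap}
\sqrt{\E[F(w^{(T+1)})]-F^*}\le\sqrt{Q\theta}
+\Bigl(\sum_{t=1}^T\frac{e_t}{\ell_{t+1}+\gamma_t}\Bigr)^{1/2}
+\sqrt{\Pi_T\,(4\Delta+2Q\theta)}.
\end{equation}
The weights satisfy
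\begin{equation}\label{weights}
\sum_{t=1}^m\frac{\gamma_t}{\ell_{t+1}+\gamma_t}\le\ln\Bigl(1+\frac1{\mu\ell_{m+1}}\Bigr)\le\ln(1+\kappa),\qquad m\le T.
\end{equation}
If all $\mu\gamma_t\le1/2$ and $P=\prod_{t=1}^T(1-\mu\gamma_t)\le1/2$, then $\Pi_T\le6P^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The factor $P^2$ is the exact noiseless rate on $F(w)=\mu\|w\|^2/2$, so the initial gap is forgotten at the optimal rate.
Letting $\theta\to0$ gives a variance bound of the type in \cite{LZ}.
The improvement comes from choosing $\theta$ close to the actual temperatures.

\subsection{Error Floor}
Let $\Upsilon_T$ be the supremum of $\E[F(w^{(T+1)})]-F^*$ over all $(\epsilon,T_c)$-admissible gains, all losses and estimates satisfying Assumptions~\ref{as1}--\ref{as3}, and all initial models with gap at most $\Delta$.
The \emph{worst-case error floor} is
\[
\Upsilon_\infty=\limsup_{m\to\infty}\Upsilon_{mT_c}.
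\]

\begin{corollary}[Upper bound on the floor]\label{cor:upper}
If $0\le\epsilon\le1/2$ and $\lambda L\le1/2$, then
\begin{equation}\label{floor}
\Upsilon_\infty\le8N_g\ln(1+\kappa)+4N_r\bigl[1+64\epsilon^2\ln(1+\kappa_c)+\lambda L\ln(1+\kappa)\bigr].
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

Even with all gains equal to one, the bound of \cite[Theorem~1]{Ni} tends to at least $\kappa(N_g+2N_r)/4$.
Its derivation omits the inner products between the gradients of different users.
Restoring them changes its contraction factor to $1-\mu\gamma_t(2-L\gamma_t)$ and leaves this comparison valid.
Our proofs do not use that theorem.

\section{Tightness of the Optimality Gap}\label{sec:lower}
\subsection{Receiver Noise}
The next theorem shows that the misalignment term in (\ref{floor}) cannot be removed.

\begin{theorem}[Convex ratchet]\label{thm:lower}
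There is a universal $c>0$ such that, for $0\le\epsilon\le1/2$ and $\lambda L\le1/2$,
\begin{equation}\label{lower}
\Upsilon_\infty\ge cN_r\bigl[1+\epsilon^2\min\{\ln(1+\kappa_c),\,\epsilon^2Q\}\bigr].
\end{equation}
This holds already with exact gradients, a gain common to all users, a loss that does not depend on $T$, and $w^{(1)}=w^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ratchet}.
\end{IEEEproof}

In the construction, most coordinates serve as a thermometer: their norm rises or falls by order $\epsilon$ when the gain switches.
The loss contains a smoothed maximum of affine pieces, and the thermometer favors the even or the odd pieces.
While the model descends slightly on the active piece, it raises the next piece by much more.
The next switch activates that piece, so each switch adds order $\epsilon^2N_r$ to the loss.
The pieces steepen and the phases shorten geometrically, which leaves room for order $\ln\kappa_c$ switches.

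Transport by temperature switching is well known for periodic, nonconvex potentials \cite{Reimann}; here the loss is strongly convex.
The triangular pattern of the pieces is modeled on the nonsmooth examples of Harvey \emph{et al.} \cite{Harvey}.

\subsection{Gradient Noise}
For completeness, we record the order of the gradient-noise term.
The argument adapts the Huber examples of \cite{THG,GS}; a one-dimensional construction for convex losses is given in \cite{BZ}.

\begin{lemma}[Noise of bounded variance]\label{lem:grad}
If $\lambda L\le1/2$, then $\Upsilon_\infty\ge\frac16N_g\ln(1+\kappa)$. This also holds when $\sigma=0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:grad}.
\end{IEEEproof}

Replacing the receiver noise by gradient noise of equal variance replaces $N_g$ by $N_g+2N_r$.
Hence a bound valid for every noise with the given total variance has a floor of at least $\frac16(N_g+2N_r)\ln(1+\kappa)$.
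The receiver-noise term of (\ref{floor}) is smaller by an unbounded factor as $\epsilon\to0$, $\lambda L\to0$ and $\kappa\to\infty$.

\subsection{The Sharp Law}
\begin{corollary}[Order of the worst-case floor]\label{cor:law}
Let $0\le\epsilon\le1/2$ and $\lambda L\le1/2$, and suppose that
\begin{equation}\label{regime}
Q\ge\ln^2(1+\kappa_c),\qquad
\lambda L\ln(1+\kappa)\le1+\epsilon^2\ln(1+\kappa_c).
\end{equation}
Then, with universal constants,
\[
\Upsilon_\infty=\Theta\Bigl(\frac{\lambda\|\delta\|^2}{K}\ln(1+\kappa)
+\frac{\lambda Q\sigma^2}{K^2}\bigl[1+\epsilon^2\ln(1+\kappa_c)\bigr]\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from (\ref{floor}).
Put $\Lambda=\ln(1+\kappa_c)$.
If $\epsilon^2\Lambda\ge1$, then $\epsilon^2Q\ge\Lambda$; otherwise $1+\epsilon^2\Lambda\le2$.
In both cases (\ref{lower}) gives $\Upsilon_\infty\ge\frac c2N_r(1+\epsilon^2\Lambda)$.
Average this with Lemma~\ref{lem:grad}.
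\end{IEEEproof}

The second condition in (\ref{regime}) holds if $\lambda L\le1/\ln(1+\kappa)$. It also holds if $T_c=1$ and $\lambda L\le\epsilon^2$.

Two consequences concern the design of power control and of the STAR-RIS.
First, within (\ref{regime}), a tolerance $\epsilon=O(1/\sqrt{\ln(1+\kappa_c)})$ is necessary and sufficient for a worst-case receiver-noise floor of order $N_r$.
Second, the mismatch term in (\ref{et}) vanishes for any constant positive mean gain, once $\theta$ is chosen accordingly.
The logarithmic misalignment penalty therefore comes from variation of the mean gain over time, and not from a constant offset or from differences among users.

\section{Conclusions and Future Work}\label{sec:end}
We derived an optimality gap for AirFL that uses the Gaussian law of the receiver noise, and a convex ratchet that matches it.
Together they give the order of the worst-case floor in terms of the misalignment, the coherence time and the condition number.
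The following questions are not settled here.
\begin{itemize}
\item \textbf{Remaining regimes:}
Outside (\ref{regime}), both bounds remain valid but need not match.
We do not know whether the discretization term in (\ref{floor}) is needed, nor the correct order in very low dimension.
\item \textbf{Constants and typical channels:}
The constant in Theorem~\ref{thm:lower} is very small and has not been optimized.
Tightness is proved over the class of admissible gains, and an individual sequence or a random fading model may do better.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
We use the dimensional evolution variational inequality for the heat flow, due to Erbar, Kuwada and Sturm \cite{EKS}, with curvature $0$ and dimension $Q$.
Let $Y$ be square integrable, let $n$ be an independent standard Gaussian vector in $\R^Q$, and let $\varrho_u$ be the law of $Y+\sqrt u\,n$.
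For $\nu\in\mathcal P$, the map $u\mapsto W^2(\varrho_u,\nu)$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, and for almost every $u$,
\begin{equation}\label{evi}
\frac{d}{du}W^2(\varrho_u,\nu)\le Q\Bigl(1-e^{[H(\nu)-H(\varrho_u)]/Q}\Bigr).
\end{equation}

Drop the index $t$ from $w,\xi,\gamma,v$, and put $w^+=w-\gamma\nabla F(w)$.
Smoothness gives $F(w^+)\le F(w)-\frac\gamma2\|\nabla F(w)\|^2$.
Expanding the square and using strong convexity, we get, for every point $x$,
\[
\|w^+-x\|^2\le(1-\mu\gamma)\|w-x\|^2-2\gamma[F(w^+)-F(x)].
\]
Couple $x\sim\nu$ optimally with $w$, drawing $x$ given $w$ with independent randomness.
Then $\E[\xi\mid w,x]=0$.
With $Y=w^++\xi$, it follows that
\begin{equation}\label{A1}
W^2(\varrho_0,\nu)\le(1-\mu\gamma)W^2(\rho_t,\nu)-2\gamma\Bigl[\E F(w^+)-\int F\,d\nu\Bigr]+v.
\end{equation}

Now $\varrho_s=\rho_{t+1}\in\mathcal P$, and $H(\varrho_u)$ is nondecreasing in $u$.
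With $y=[H(\rho_{t+1})-H(\nu)]/Q$, integration of (\ref{evi}) gives
$W^2(\rho_{t+1},\nu)-W^2(\varrho_0,\nu)\le Qs(1-e^{-y})$.
For $b>0$,
\[
\max_{y\in\R}\bigl[s(1-e^{-y})-by\bigr]=s-b+b\ln\frac bs\le\frac{(s-b)^2}{s},
\]
and the resulting inequality also holds for $b=0$.
Taking $b=2\theta\gamma$ yields
\begin{equation}\label{A2}
W^2(\rho_{t+1},\nu)-W^2(\varrho_0,\nu)\le2\theta\gamma\,[H(\rho_{t+1})-H(\nu)]+Qs(1-2\theta\gamma/s)^2.
\end{equation}
Finally, smoothness gives $\E F(w^{(t+1)})\le\E F(w^+)+\frac L2(v+Qs)$.
Multiply this by $2\gamma$ and add (\ref{A1}) and (\ref{A2}) to obtain (\ref{one}).

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Assume $w^*=0$ and $F^*=0$.
We use two standard facts here and below.
For $0\le\gamma\le1/L$, the map $w\mapsto w-\gamma\nabla F(w)$ is $(1-\mu\gamma)$-Lipschitz.
Also, $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F^*)$.

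\emph{Step 1: a potential.}
Define
\[
\M_t(\rho)=\inf_{\nu\in\mathcal P}\bigl\{2\G(\nu)+W^2(\rho,\nu)/\ell_t\bigr\}.
\]
This is a Wasserstein analogue of the envelope potential in \cite{GS,CR}, and we move its reference point as in \cite{ZG,LZ}.
By McCann's theorem \cite{McCann}, both $\int F\,d\nu$ and $-H(\nu)$ are convex along the Wasserstein geodesic between two laws of $\mathcal P$.

Fix $\nu\in\mathcal P$ and put $\omega_t=\gamma_t/(\ell_{t+1}+\gamma_t)$.
Let $\nu'$ lie at fraction $\omega_t$ of the geodesic from $\nu$ to $\rho_{t+1}$.
Then $W(\rho_{t+1},\nu')=(1-\omega_t)W(\rho_{t+1},\nu)$ and $(1-\omega_t)^2/\ell_{t+1}\le1/(\ell_{t+1}+\gamma_t)$.
Using $\nu'$ as a competitor and then Lemma~\ref{lem:one},
\begin{align*}
\M_{t+1}(\rho_{t+1})
&\le2\G(\nu)+\frac{2\gamma_t[\G(\rho_{t+1})-\G(\nu)]+W^2(\rho_{t+1},\nu)}{\ell_{t+1}+\gamma_t}\\
&\le2\G(\nu)+\frac{W^2(\rho_t,\nu)}{\ell_t}+\frac{e_t}{\ell_{t+1}+\gamma_t}.
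\end{align*}
Therefore
\begin{equation}\label{B1}
\M_{t+1}(\rho_{t+1})\le\M_t(\rho_t)+b_t,\qquad b_t=\frac{e_t}{\ell_{t+1}+\gamma_t}.
\end{equation}

\emph{Step 2: the initial model.}
Run (\ref{rec}) a second time with the same $\xi^{(t)}$ and $n^{(t)}$, from an independent point $\tilde w^{(1)}\sim\pi$.
Call its laws $\tilde\rho_t$.
Lemma~\ref{lem:one} uses only the noise properties stated after (\ref{rec}), so (\ref{B1}) applies to this run too.
Since $\M_1(\pi)=0$, we have $\M_m(\tilde\rho_m)\le\sum_{t<m}b_t$.

Integration by parts gives $\mu\int\|x\|^2d\pi\le\int\langle x,\nabla F(x)\rangle\,d\pi=Q\theta$.
Hence $\E\|w^{(1)}-\tilde w^{(1)}\|^2\le(4\Delta+2Q\theta)/\mu$.
For the minimizing $m$ in (\ref{ell}), contraction gives
\[
W^2(\rho_m,\tilde\rho_m)/\ell_m\le R^2,\qquad R=\sqrt{\Pi_T(4\Delta+2Q\theta)}.
\]
By the triangle inequality, $\sqrt{\M_m}$ is $\ell_m^{-1/2}$-Lipschitz with respect to $W$.
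Applying (\ref{B1}) from round $m$ onward,
\begin{equation}\label{B2}
\M_{T+1}(\rho_{T+1})\le\Bigl(R+\sqrt{\textstyle\sum_{t<m}b_t}\Bigr)^2+\sum_{t\ge m}b_t
\le\Bigl(R+\sqrt{\textstyle\sum_{t\le T}b_t}\Bigr)^2.
\end{equation}

\emph{Step 3: from free energy to loss.}
Let $x\sim\nu\in\mathcal P$ and $0<\beta<1$.
The law of $\beta x$ has entropy $H(\nu)+Q\ln\beta$ and nonnegative free energy, and $F(\beta x)\le\beta F(x)$.
Thus
\[
(1-\beta)\int F\,d\nu\le\G(\nu)+Q\theta\ln\frac1\beta\le\G(\nu)+Q\theta\,\frac{1-\beta}\beta.
\]
Optimizing $\beta$ gives $(\int F\,d\nu)^{1/2}\le\sqrt{Q\theta}+\sqrt{\G(\nu)}$.
By Minkowski's inequality under an optimal coupling,
\[
\sqrt{\E F(w^{(T+1)})}\le\sqrt{Q\theta}+\sqrt{\G(\nu)}+\sqrt{L/2}\,W(\rho_{T+1},\nu)
\le\sqrt{Q\theta}+\sqrt{2\G(\nu)+LW^2(\rho_{T+1},\nu)}.
\]
Taking the infimum over $\nu$ and using (\ref{B2}) proves (\ref{gap}).

\emph{Step 4: the weights.}
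From (\ref{ell}), $1+\mu\ell_t=(1+\mu\ell_{t+1})/(1-\mu\gamma_t)$.
Hence $u_t=1+1/(\mu\ell_t)$ satisfies $u_t=(1-\omega_t)u_{t+1}$.
So $\sum_{t\le m}\omega_t\le\ln(u_{m+1}/u_1)\le\ln u_{m+1}$, which gives (\ref{weights}) because $\ell_{m+1}\ge1/L$.

With $p=\prod_{t\ge m}(1-\mu\gamma_t)$, the same identity gives $\mu\ell_m\ge1/p-1$, and so $\Pi_T\le P^2/[p(1-p)]$.
Under the last hypothesis of the theorem, some $m$ has $p\in[1/4,1/2]$.
Then $\Pi_T\le6P^2$.

\section{Proof of Corollary~\ref{cor:upper}}\label{app:floor}
Let $\bar a_t=\gamma_t/\lambda$.
By (\ref{mis}), $|\bar a_t-1|\le\epsilon$ and $\frac1K\sum_k(a_k^{(t)})^2\le\epsilon^2+2\bar a_t-1\le2\bar a_t$.
Therefore $\lambda/2\le\gamma_t\le3\lambda/2\le1/L$ and $v_t\le2\gamma_tN_g$.

Let $T$ be a multiple of $T_c$ and choose $\theta=s/(2\gamma_T)$, so that $Q\theta\le2N_r$.
The mismatch $(1-\gamma_t/\gamma_T)^2$ is zero in the last block and at most $16\epsilon^2$ before it.
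Since $Qs=2\lambda N_r$,
\[
e_t/\gamma_t\le4N_g+2\lambda LN_r+64\epsilon^2N_r\,\mathbf 1\{t\le T-T_c\}.
\]
Moreover $\ell_{T-T_c+1}\ge1/L+\lambda T_c/2\ge1/(2\mu\kappa_c)$.
By (\ref{weights}) and $\ln(1+2\kappa_c)\le2\ln(1+\kappa_c)$,
\[
\sum_tb_t\le(4N_g+2\lambda LN_r)\ln(1+\kappa)+128\epsilon^2N_r\ln(1+\kappa_c).
\]
Finally, $\Pi_T\le1/(\mu\ell_1)\to0$ uniformly over admissible gains.
Square (\ref{gap}) and use $(a+b)^2\le2a^2+2b^2$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:ratchet}
We first prove a maximal inequality that does not deteriorate as the step size decreases.

\begin{lemma}\label{lem:max}
Let $V_{t+1}=(1-z_t)V_t+\sqrt s\,n_t$ in $\R^d$, where the $n_t$ are independent standard Gaussian vectors.
Let $V_0$ and $0<z\le z_t\le1$ be deterministic, and put $r_t^2=\E\|V_t\|^2$.
There is a universal $c_0>0$ such that, for all $a>0$,
\[
\Pr\Bigl\{\max_{t\le N}\bigl|\|V_t\|-r_t\bigr|\ge a\Bigr\}\le(1+3Nz)\,e^{-c_0za^2/s}.
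\]
\end{lemma}
\begin{IEEEproof}
Split $n_t$ into its scalar component $g$ along $V_t$ and the orthogonal part $n_\perp$, using any direction if $V_t=0$.
Put $\chi=\|n_\perp\|-\sqrt d$ and $E_t=\|V_t\|-r_t$.
Since $r_{t+1}^2=(1-z_t)^2r_t^2+sd$, the triangle inequality in $\R^2$ gives
\[
E_{t+1}^2\le\bigl((1-z_t)E_t+\sqrt s\,g\bigr)^2+s\chi^2.
\]
Given the past, $g$ and $\chi$ are independent.
By concentration of the Gaussian norm \cite[Theorem~3.1.1]{Ver}, there is a universal $c_0\in(0,1/4]$ with $\E e^{c_0\chi^2}\le2$.

Let $b=c_0z$ and $M_t=e^{bE_t^2/s}$.
Jensen's inequality gives $\E e^{b\chi^2}\le2^z$.
Also $\E e^{b(m+g)^2}=(1-2b)^{-1/2}e^{bm^2/(1-2b)}$ for real $m$, and $1-2b\ge1-z/2\ge2^{-z}$.
Hence
\[
\E[M_{t+1}\mid\text{past}]\le3^zM_t^{1-z}\le M_t+3z.
\]
Thus $M_t+3z(N-t)$, $t\le N$, is a nonnegative supermartingale with initial value $1+3Nz$.
Its maximal inequality proves the claim.
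\end{IEEEproof}

\emph{Step 1: reductions.}
With unit gains, exact gradients and $F(w)=L\|w\|^2/2$, the gap tends to $N_r/(2-\lambda L)\ge N_r/2$.
Let $B=10^6$, let $C_0\ge2$ be a universal constant fixed in Step~4, and put
\[
J=\Bigl\lfloor\min\Bigl\{\frac{\ln\kappa_c}{2\ln B},\ \frac{\epsilon^2Q}{C_0}\Bigr\}\Bigr\rfloor,\qquad
D=Q-J,\qquad\eta=\frac{\epsilon}{100}.
\]
If $\epsilon^2J<1$, the bracket in (\ref{lower}) is bounded by a universal constant and the quadratic example suffices.
So assume $\epsilon^2J\ge1$, which gives $J\ge4$ and $D\ge Q/2$.
It is enough to prove $\Upsilon_\infty\ge\eta^2JN_r/4$.

We construct a loss that is even $L_c$-smooth, where $L_c=L/(1+\lambda LT_c)$.
Rescaling the loss and $\lambda$ reciprocally, and then rescaling space, preserves the form of (\ref{rec}) and the ratio of the gap to $N_r=Qs/(2\lambda)$.
We may therefore assume
\[
L_c=1,\qquad s=\phi(\lambda)/D,\qquad\text{where }\phi(\gamma)=1-(1-\gamma/2)^2.
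\]
In these units $\lambda\le1/2$, $\lambda T_c\le1$, $\mu=1/\kappa_c\le B^{-2J}$, $s\le\lambda/D$ and $N_r\le1$.

\emph{Step 2: the loss.}
Write $w=(x,y)\in\R^J\times\R^D$.
For $1\le i\le J$, put $\alpha_i=B^{i/2-J}$ and $\mu_i=\alpha_i^2/B$.
On $\R^J\times\R$, define $A_0(x,u)=u$ and
\[
A_j(x,u)=(-1)^ju+(30-20j)\eta+\sum_{i<j}\alpha_ix_i-\frac{\alpha_jx_j}{32},\qquad1\le j\le J.
\]
These affine functions satisfy $\|\nabla A_j\|^2\le2$.
Let $A=\max_jA_j$, and let $S(v)=\min_{v'}\{A(v')+\|v-v'\|^2/(2\eta)\}$ be its Moreau envelope.
Then $S$ is convex and $1/\eta$-smooth, and its gradient is a convex combination of the $\nabla A_j$.
In particular,
\begin{equation}\label{D1}
A-\eta\le S\le A,\qquad|\partial_uS|\le1,\qquad|\partial_{x_i}S|\le\alpha_i.
\end{equation}
Furthermore,
\begin{equation}\label{D2}
A_j(v)\ge A_i(v)+4\eta\ \text{ for all }i\ne j\quad\Longrightarrow\quad\nabla S(v)=\nabla A_j.
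\end{equation}
Indeed, $A_j$ is then still maximal at $v-\eta\nabla A_j$, so that point is the minimizer defining $S(v)$.

Let $u(y)=\|y\|-1$ if $\|y\|\ge1/2$, and $u(y)=\|y\|^2-3/4$ otherwise.
This function is convex, $1$-Lipschitz and $2$-smooth.
Define
\begin{equation}\label{loss}
F(x,y)=\frac12\sum_{i=1}^J\mu_ix_i^2+\frac14\|y\|^2+\frac\eta4S\bigl(x,u(y)\bigr).
\end{equation}
The function $S(x,u)+u$ is convex and nondecreasing in $u$, so $S(x,u(y))+u(y)$ is convex.
The function $\frac14\|y\|^2-\frac\eta4u(y)$ is $\frac{1-\eta}2$-strongly convex.
Hence $F$ is strongly convex with modulus $\mu_1=B^{-2J}\ge\mu$.
By (\ref{D1}), the last term of (\ref{loss}) exceeds its linearization by at most $(\frac18+\frac\eta4)\|w'-w\|^2$.
The other terms have curvature at most $1/2$, so $F$ is $1$-smooth.

\emph{Step 3: the gains.}
Call $\tau_t=\gamma_t/4$ the \emph{duration} of round $t$.
For a large multiple $T$ of $T_c$, let the run end with consecutive phases $0,1,\dots,J$, each made of whole blocks.
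All users have gain $1-(-1)^j\epsilon$ in phase $j$, and gain $1$ before phase $0$.
These gains are admissible.
A block has duration at most $1$, so the phase durations $\mathcal T_j$ can be chosen with
\[
0\le\mathcal T_0-B^{3J}\le1,\qquad0\le\mathcal T_j-960/\alpha_j^2\le1\quad(j\ge1).
\]
Since $\tau_t\ge\lambda/8$, the phases contain $N\le16B^{3J}/\lambda$ rounds in total.

Time $t$ refers to the state just before round $t$, and time $T+1$ is assigned to phase $J$.
A time in phase $j$ is \emph{settled} if $j=0$ or if at least $\lceil10/\lambda\rceil$ rounds of that phase precede it.
The unsettled rounds of a phase have total duration at most $4$.
In particular, time $T+1$ is settled.

\emph{Step 4: the thermometer and the noise.}
Put $m_\pm=\phi(\lambda)/\phi(\lambda(1\mp\epsilon))$.
On $[\lambda/2,3\lambda/2]$ we have $5/8\le\phi'\le1$ and $0.4\lambda\le\phi\le1.5\lambda$.
Thus
\[
0.4\epsilon\le\pm(m_\pm-1)\le2.5\epsilon.
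\]
So $m_+\le9/4$, and concavity of $\phi$ gives $m_-\ge2/3$.

Until Step~7, we study an auxiliary run $(x_t,y_t)$ with exact gradients.
It starts at the first time $t_0$ of phase $0$, from $x=0$ and a fixed $y$ with $\|y\|^2=m_+$.
Let $(\bar x_t,\bar y_t)$ have the same start and the same noise, but with the last term of (\ref{loss}) deleted.
Then $r_t^2=\E\|\bar y_t\|^2$ satisfies
\[
r_{t+1}^2=(1-\phi(\gamma_t))r_t^2+\phi(\lambda).
\]
So $r_t^2$ stays in $[m_-,m_+]$, and it approaches $m_+$ in even phases and $m_-$ in odd phases.
At settled times it is within $5\epsilon e^{-4}\le0.1\epsilon$ of that value.
Hence $(-1)^j(r_t-1)\ge0.3\epsilon/2.5=12\eta$ at the settled times of phase $j$.

Let $\mathcal E$ be the event that, for all $t_0\le t\le T+1$ and all $i$,
\[
\bigl|\|\bar y_t\|-r_t\bigr|\le\eta,\qquad|\bar x_{t,i}|\le\eta/(2\alpha_i).
\]
Apply Lemma~\ref{lem:max} to $\bar y$ with $z=\lambda/4$ and $a=\eta$.
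Apply it to each $\bar x_i$ with $z=\lambda\mu_i/2$ and $a=\eta/(4\alpha_i)$.
In every case $za^2/s\ge D\eta^2/(32B)$.
For large $C_0$ this is at least $1$, so also $\E\bar x_{t,i}^2\le s/z\le a^2$.
Therefore
\[
\Pr(\mathcal E^c)\le(J+1)(1+48B^{3J})\exp\Bigl(-\frac{c_0D\eta^2}{32B}\Bigr).
\]
Since $D\eta^2\ge C_0J/20000$, a sufficiently large universal $C_0$ makes this at most $1/2$.

By (\ref{D1}),
$\|y_{t+1}-\bar y_{t+1}\|\le(1-\gamma_t/2)\|y_t-\bar y_t\|+\gamma_t\eta/4$,
so $\|y_t-\bar y_t\|\le\eta/2$ at all times.
On $\mathcal E$ we conclude that $\|y_t\|\ge1/2$ and
\begin{equation}\label{D3}
(-1)^ju(y_t)\ge8\eta\quad\text{at every settled time of phase }j.
\end{equation}

\emph{Step 5: the active piece.}
Put $\zeta_i=\alpha_ix_i/\eta$, and consider the condition
\begin{equation}\label{D4}
29\le\zeta_i\le31\ \ (i<j),\qquad-1\le\zeta_j\le31,\qquad|\zeta_i|\le1\ \ (i>j),
\end{equation}
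where the middle inequality is omitted for $j=0$.
Write $A_i=(-1)^iu+\eta h_i$.
Then $h_0=0$, $h_1=10-\zeta_1/32$, and
\[
h_{i+1}-h_i=\zeta_i-20+(\zeta_i-\zeta_{i+1})/32,\qquad1\le i<J.
\]
Under (\ref{D4}), the increment $h_{i+1}-h_i$ is at least $8$ for $i<j$, at most $12$ for $i=j$, and at most $-18$ for $i>j$.
If also $(-1)^ju\ge8\eta$, it follows that
\[
A_j-A_i\ge8\eta\ \ (i<j),\qquad A_j-A_{j+1}\ge(16-12)\eta,\qquad A_j-A_i\ge6\eta\ \ (i\ge j+2).
\]
By (\ref{D2}), we then have $\nabla S=\nabla A_j$.

\emph{Step 6: induction over the rounds.}
We claim that, on $\mathcal E$, condition (\ref{D4}) holds at every time of phase $j$.
It holds at $t_0$.
Put $\hat\zeta_i=\alpha_i(x_i-\bar x_i)/\eta$, so that $|\zeta_i-\hat\zeta_i|\le1/2$.
One round maps
\[
\hat\zeta_i\ \longmapsto\ (1-4\tau_t\mu_i)\hat\zeta_i-\tau_t\alpha_i\,\partial_{x_i}S.
\]
Let $\zeta_i^\circ$ be $\alpha_i^2/32$ times the duration already spent in phase $i$.
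It equals $0$ before that phase, never exceeds $30+1/32$, and is at least $30$ afterward.

Suppose the claim holds up to time $t$.
By (\ref{D3}) and Step~5, in every settled round so far of a phase $j$, the term $-\tau\alpha_i\partial_{x_i}S$ equals $0$ for $i>j$, $\tau\alpha_i^2/32$ for $i=j$, and $-\tau\alpha_i^2$ for $i<j$.
In the first two cases it equals the increment of $\zeta_i^\circ$.
In an unsettled round it differs from that increment by at most $2\tau\alpha_i^2$, by (\ref{D1}).
The damping contributes at most $4\tau\mu_i\zeta_i^\circ$ per round to $\hat\zeta_i-\zeta_i^\circ$.
Since $0\le1-4\tau\mu_i\le1$ and $\mathcal T_j\le961/\alpha_j^2$, at time $t+1$ we have
\begin{align*}
|\hat\zeta_i-\zeta_i^\circ|
&\le124\mu_i\sum_{j\ge i}\mathcal T_j+\alpha_i^2\sum_{j>i}\mathcal T_j+8J\alpha_i^2\\
&\le\frac{125\cdot961}{B-1}+8JB^{-J}<\frac14.
\end{align*}
Thus $|\zeta_i-\zeta_i^\circ|<3/4$, which proves the claim at time $t+1$.

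At time $T+1$ we therefore have $h_J\ge8J$ and $(-1)^Ju=|u|$.
By (\ref{D1}), $S(x,u)\ge|u|+(8J-1)\eta$, whereas $S(0,u)\le|u|+10\eta$.
So on $\mathcal E$,
\[
F(x,y)-F^*\ge F(x,y)-F(0,y)\ge\frac{\eta^2}4(8J-11)\ge\eta^2J.
\]
The expected gap of the auxiliary run is thus at least $\eta^2J/2$.

\emph{Step 7: the run from $w^*$.}
Let the actual run start from $w^*$ and share the noise of the auxiliary run from time $t_0$ on.
Contraction gives $\E\|w^{(t_0)}-w^*\|^2\le2Qs/(\lambda\mu_1)\le4B^{2J}$.
The gradient at the auxiliary starting point has norm at most $1$, so that point is within $1/\mu_1=B^{2J}$ of $w^*$.
The root-mean-square distance between the runs is therefore at most $2B^{2J}$ at time $t_0$.
At time $T+1$ it is at most
\[
2B^{2J}e^{-4\mu_1\mathcal T_0}\le2B^{2J}e^{-4B^J}<10^{-3}.
\]
Since $\sqrt{F-F^*}$ is $1$-Lipschitz and $\eta\sqrt J\ge10^{-2}$, we obtain
\[
\sqrt{\E F(w^{(T+1)})-F^*}\ge\eta\sqrt{J/2}-10^{-3}\ge\eta\sqrt J/2.
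\]
This holds for all large multiples $T$ of $T_c$.
As $N_r\le1$, the theorem follows.

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
Use unit gains and $w^{(1)}=0$.
Put $q=1-\mu\lambda$ and $R_n=1+\kappa(q^{-2n}-1)$.
Define
\[
f(x)=\begin{cases}\frac L2x^2,&|x|\le1,\\[2pt]
\frac\mu2\bigl[(|x|+\kappa-1)^2-\kappa(\kappa-1)\bigr],&|x|\ge1.\end{cases}
\]
This function is $L$-smooth and $\mu$-strongly convex.
For $x\ge1$, a gradient step multiplies $x+\kappa-1$ by $q$.
Starting from $R_n$, the first $n$ steps therefore stay in $[1,\infty)$ and end at a point where $f=LR_n/2$.

For large $M$, take $F(w)=M^2\sum_if(w_i/M)$.
In round $T-n$, let the error of user $k$ in coordinate $i$ be $\pm KMR_n/\lambda$, with a symmetric sign and total probability $(\lambda\delta_i/(KMR_n))^2$, and zero otherwise.
Take all errors independent.
Assumption~\ref{as3} then holds.

Fix $T$ and let $M\to\infty$.
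The probability that a given error is the only nonzero one is asymptotic to its own probability.
Conditionally on this event, the receiver noise divided by $M$ tends to zero, so $f(w_i^{(T+1)}/M)\to LR_n/2$.
These events are disjoint and $F\ge0$.
Fatou's lemma gives
\[
\Upsilon_T\ge\sum_{n<T}\sum_{k,i}\frac{\lambda^2\delta_i^2}{K^2R_n^2}\cdot\frac{LR_n}2
=\frac{\lambda LN_g}2\sum_{n<T}\frac1{R_n}.
\]
With $b=-2\ln q\le3\mu\lambda$, we have
\[
\sum_{n\ge0}\frac1{R_n}\ge\int_0^\infty\frac{dx}{1+\kappa(e^{bx}-1)}=\frac{\ln\kappa}{b(\kappa-1)}.
\]
The lemma follows from $\kappa\ln\kappa/(\kappa-1)\ge\ln\kappa+1/\kappa\ge\ln(1+\kappa)$.

\end{document}
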